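# Chaotic Unitaries in Dimensions Divisible by $2^{20}$ and the Mean Quantum Dynamical Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary operator on $\mathbb C^d$ is chaotic if its PVM-dynamical entropy takes the largest possible value, $\ln d$. Słomczyński and Szczepanek showed that this forces $|\operatorname{tr}U|\le\sqrt d$, proved that the Haar mean of the entropy is within a constant of $\ln d$, and conjectured that the volume of the set of chaotic unitaries decreases with $d$, possibly to zero. We prove that the trace condition is also sufficient, provided that $2^{20}$ divides $d$ and the discrepancy of the spectrum is below an absolute constant. As $d\to\infty$ through multiples of $2^{20}$, the chaotic unitaries therefore have volume $1-e^{-d}+o(1/d!)$, which disproves the conjecture. Along the same dimensions the mean entropy falls short of $\ln d$ by an amount of exact order $d^{-3}e^{-d}$. In arbitrary dimension we bound this shortfall by $O(d^{-2}\ln d)$.

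## I. Introduction

Fasten $d$ equal weights to the rim of a wheel of radius one, and ask whether their positions are the eigenvalues of a unitary matrix whose entries all have the same modulus. One obstruction is visible at once. The centre of mass of the weights is the average of the diagonal entries, so it has to lie within $1/\sqrt d$ of the axle. For two weights nothing else is required, but already for three there are further conditions, and one might expect these to multiply as $d$ grows. We shall see that for suitable large $d$ the opposite happens: once the weights are spread roughly evenly around the rim, only the balance of the wheel matters.

The question comes from the study of repeated quantum measurements. If a measurement in an orthonormal basis alternates with a unitary evolution $U$, the outcomes form a Markov chain. Its entropy rate, maximised over all bases, is the *PVM-dynamical entropy* $H^{\rm dyn}(U)$, which was studied by Słomczyński and Szczepanek [1], following [2]. They call $U$ *chaotic* if $H^{\rm dyn}(U)=\ln d$, and show that this happens exactly when $\sqrt d\,U$ is a complex Hadamard matrix in some orthonormal basis. For the Haar mean they prove
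$$\ln d-(1-\gamma)<\langle H^{\rm dyn}\rangle<\ln d, \tag{1}$$
where $\gamma$ is Euler's constant. They also determine the set $C_d$ of chaotic unitaries for $d=2,3$. Its Haar volume is about $0.818$ and $0.592$, respectively, which led them to conjecture that the volume decreases with the dimension, possibly to zero.

Later, Ortega, Frigyik and Koniorczyk [3] examined the chaoticity of powers of qubit unitaries. Unitary similarity to a matrix with entries of constant modulus has also been studied in linear algebra, under the name of apportionability [4]. We know of no earlier improvement of (1) for large $d$, and of no earlier resolution of the conjecture.

Our construction uses several known devices. The Hadamard matrices are assembled from smaller ones in the manner of Diţă [5]; compare the unbiased bases of Wocjan and Beth [6]. We regard them as evolution operators of quantum graphs [7], and shape their spectra with cascades of lossless elements, as is done in filter design [8]. The probabilistic input comes from Meckes and Meckes [9] and from Courteaut, Johansson and Lambert [10].

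In Sec. II we replace $1-\gamma$ in (1) by $O(d^{-2}\ln d)$ in every dimension. Sec. III associates chaotic unitaries with certain networks. In Sec. IV we show that a network component of bounded size can realise an open set of spectra, subject to a constraint on the trace. In Sec. V we join many such components and obtain the main result, Theorem 7: if $2^{20}\mid d$ and the spectrum of $U$ is sufficiently well equidistributed, then $U$ is chaotic if and only if $|\operatorname{tr}U|\le\sqrt d$. Sec. VI derives the asymptotics of the volume and of the mean entropy along these dimensions, which include those of all registers of twenty or more qubits.

## II. Quantum dynamical entropy: bounds in every dimension

Let $\eta(x):=-x\ln x$, with $\eta(0):=0$. For $U\in\mathsf U(d)$ put
$$H^{\rm dyn}(U):=\max_{V\in\mathsf U(d)}\frac1d\sum_{j,l=1}^d\eta\big(|(V^*UV)_{jl}|^2\big),\qquad \Delta(U):=\ln d-H^{\rm dyn}(U).$$
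We call a unitary matrix *flat* if all its entries have the same modulus. Thus $U$ is chaotic if and only if it has the spectrum of a flat matrix. We write $m$ for the normalised Haar measure, $\langle\cdot\rangle$ for the mean with respect to $m$, and $\mathbb T$ for the unit circle.

The *discrepancy* of a multiset of $d$ points of $\mathbb T$ is the supremum over arcs $J$ of $|N(J)/d-|J|/2\pi|$, where $N(J)$ counts the points in $J$. It is at least $1/d$. The discrepancy of the spectrum of $U$ is denoted by $\operatorname{disc}U$.

**Lemma 1.** *Let $U\in\mathsf U(d)$ have eigenvalues $\lambda_j$, and let $\mu_j$ be the eigenvalues of a chaotic unitary, in any order. Then*
$$\frac2{d^2}\big(|\operatorname{tr}U|-\sqrt d\big)_+^2\le\Delta(U)\le\frac2d\sum_j|\lambda_j-\mu_j|^2+\frac1{\sqrt d}\sum_j|\lambda_j-\mu_j|^3 .$$

*Proof.* Put $f(s):=2s^2\ln s-s^2+1\ge0$. Then $\Delta(U)$ is the minimum over orthonormal bases of $d^{-2}\sum_{j,l}f(\sqrt d\,|U_{jl}|)$. Since $f(1)=f'(1)=0$ and $f''(s)=4+4\ln s\le4s$, we have
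$$2(s-1)_+^2\le f(s)\le2(s-1)^2+|s-1|^3 .$$
For the lower bound, keep only the diagonal terms and use the convexity and monotonicity of $(s-1)_+^2$.

For the upper bound, let $U'$ have the eigenvectors of $U$ and the eigenvalues $\mu_j$. Work in a basis in which $U'$ is flat, and put $A:=U-U'$. Then $\big|\sqrt d\,|U_{jl}|-1\big|\le\sqrt d\,|A_{jl}|$. For $p=2,3$,
$$\sum_{j,l}|A_{jl}|^p\le\sum_j\big((AA^*)_{jj}\big)^{p/2}\le\operatorname{tr}(AA^*)^{p/2}=\sum_j|\lambda_j-\mu_j|^p,$$
and the bound follows. ∎

We shall use the classical chirp sequence [11]
$$\zeta_y:=\exp\big(\pi i\,y(y+q)/q\big),\qquad y\in\mathbb Z_q .$$
It satisfies $\zeta_{y+t}\bar\zeta_y=\zeta_te^{2\pi iyt/q}$. Expanding squared moduli with this identity shows that the circulant matrix $Z_q$ with eigenvalues $\zeta_y$ is flat, and that
$$\Big|\sum_y\zeta_y\Big|^2=q,\qquad\Big|\sum_y\zeta_y^a\Big|^2\le aq\quad(a=1,2,\dots). \tag{2}$$
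By Weyl's criterion, the discrepancy $\varepsilon_q$ of $(\zeta_y)$ tends to zero as $q\to\infty$.

**Theorem 2** (mean entropy bound). *There is an absolute constant $A_0$ such that, for every $d\ge2$,*
$$\langle H^{\rm dyn}\rangle\ge\ln d-A_0\frac{\ln d}{d^2}.$$

*Proof.* The matrix $Z_d\operatorname{diag}(e^{2\pi ij/d})$ is flat, and in the Fourier basis it is a weighted cyclic shift. After multiplication by a phase, its eigenvalues are therefore $\mu_j=e^{2\pi ij/d}$. The ordered eigenangles $0\le\theta_1\le\dots\le\theta_d<2\pi$ of a Haar unitary satisfy
$$\big\langle|\theta_j-2\pi j/d|^p\big\rangle\le8\,\Gamma(p+1)\Big(\frac{4\pi\sqrt{1+\ln d}}d\Big)^p\qquad(p\ge1);$$
see [9, Lemma 10 and the proof of Theorem 11]. Insert the cases $p=2,3$ into Lemma 1. ∎

## III. Entropy-maximising unitaries from networks

Fix $k\ge1$, and let $r$ be a power of two. Divide the columns of a matrix of order $rk$ into $r$ consecutive groups of size $k$. Call such a matrix a *splitter* if it is unitary and each row has exactly one non-zero entry in each group, of modulus $r^{-1/2}$. Set
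$$\mathcal G_r(k):=\{Y^*X:\ X,Y\text{ splitters}\},\qquad\mathcal G_r:=\mathcal G_r(1).$$
Elements of $\mathcal G_r(k)$ act on $\mathbb C^r\otimes\mathbb C^k$, and this set is invariant under permutations of block rows and of block columns. The set $\mathcal G_1(k)$ consists of the monomial unitaries. The set $\mathcal G_r$ consists of the products of two flat matrices, so it is invariant under multiplication by monomial unitaries on either side. Write
$$\Phi:=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\hat\Phi:=\Phi\otimes I .$$

**Lemma 3.**

1. *If $W,W'\in\mathcal G_r(k)$, then $W\oplus W'$ and $\hat\Phi(W\oplus W')\hat\Phi$ belong to $\mathcal G_{2r}(k)$.*
2. *If $W_1,\dots,W_k\in\mathcal G_r$, then $\sum_xW_x\otimes|x\rangle\langle x|\in\mathcal G_r(k)$.*
3. *$\mathcal G_2=\mathsf U(2)$.*

*Proof.* If $X,X'$ are splitters, so are $\hat\Phi(X\oplus X')$ and $(X\oplus X')\hat\Phi$. This gives the first claim. If each $X_x$ is flat, then $\sum_xX_x\otimes|x\rangle\langle x|$ is a splitter, which gives the second. The third follows from the first and the Euler decomposition $D\Phi D'\Phi D''$ of an element of $\mathsf U(2)$, with $D,D',D''$ diagonal unitaries. ∎

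A *network* is a finite directed multigraph, with *nodes* and *wires*, equipped with the following data.

- Each node has $r$ inputs and $r$ outputs, for some power of two $r$, and carries a matrix from $\mathcal G_r(k)$.
- Each wire $e$ has an integer length $\ell_e\ge1$ and carries a matrix $Q_e\in\mathsf U(k)$ which is a product of $\ell_e$ flat matrices.

On $\bigoplus_e\mathbb C^k$ put $\mathsf Q(z):=\bigoplus_ez^{\ell_e}Q_e$. Let $\mathsf W$ be the unitary that maps the incoming wires of each node to its outgoing wires by the matrix of that node. The *polynomial of the network* is
$$P(z):=\det\big(I-\mathsf W\mathsf Q(z)\big).$$
We compute it, for small $|z|$, by eliminating unknowns from the system $\psi=\mathsf W\mathsf Q(z)\psi$. By Schur's formula, each elimination contributes the determinant of its pivot as a factor.

Consider the complete directed graph on $\mathbb Z_n$ with loops, which has $n^2$ edges. A *drawing* of a network on $\mathbb Z_n$ places each node at a vertex and represents each wire $e$ by a walk of length $\ell_e$ between the corresponding vertices, so that every edge is used exactly once. Several nodes may share a vertex.

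**Proposition 4.** *If $n$ is a power of two and a network has a drawing on $\mathbb Z_n$, then $P(z)=\det(I-zV)$ for a flat matrix $V$ of order $n^2k$.*

*Proof.* Cut each wire into wires of length one, carrying its flat factors and separated by nodes with $r=1$ that carry the identity. This does not change $P$. The wires are now the edges of the complete graph.

The sizes $r$ of the nodes at a vertex $j$ are powers of two with sum $n$. If there is more than one node, the smallest size occurs an even number of times, and two nodes of that size can be merged by Lemma 3. Hence the whole operator at $j$ equals $Y_j^*X_j$ for splitters $X_j,Y_j$ of order $nk$.

Put $X:=\bigoplus X_j$, with the edges grouped by their heads, and $Y:=\bigoplus Y_j$, with the edges grouped by their tails. Then $\mathsf W=Y^*X$, so $\mathsf W\mathsf Q(1)$ is unitarily similar to $V:=X\mathsf Q(1)Y^*$. There is exactly one edge $e$ from $l$ to $j$. The $(j,l)$ block of $V$ is therefore $X_j^eQ_e(Y_l^e)^*$, where the superscript selects the group of columns belonging to $e$. Each entry of this block is a single product, of modulus $n^{-1/2}k^{-1/2}n^{-1/2}$. ∎

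## IV. Prescribing the spectrum: a single ring

We first need a large supply of directions in which one can move inside $\mathcal G_r$. Index the basis of $\mathbb C^r$ by $0,\dots,r-1$, and write $\veebar$ for bitwise addition modulo two. For $u<v$ let $J_{u,v}$ be the largest dyadic interval of integers containing $u$ but not $v$, and put
$$M_{u,v}:=\sum_{w\in J_{u,v}}|w\rangle\langle w\veebar u\veebar v| .$$
This is a $0$–$1$ matrix with a one at $(u,v)$. All its ones lie at positions $(w,w')$ with
$$0<w'-w\le u\veebar v. \tag{3}$$
Let $\mathcal T_r$ be the real span of the matrices $cM_{u,v}-\bar cM_{u,v}^T$, where $c\in\mathbb C$ and $u<v$.

**Lemma 5.** *For each power of two $r$ and each $\epsilon>0$ there is a smooth map $W\colon\mathcal T_r\to\mathsf U(r)$, with values in $\mathcal G_r$, such that $\|W(0)-I\|\le\epsilon$ and $\|W'(0)K-K\|\le\epsilon\|K\|$ for all $K\in\mathcal T_r$.*

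*Proof.* The case $r=1$ is trivial. To pass from $r$ to $2r$, write $\mathbb C^{2r}=\mathbb C^r\otimes\mathbb C^2$, the second factor being the last binary digit. Let $\mathsf X,\mathsf Y$ be the first two Pauli matrices, and put $P_\pm:=(I\pm\mathsf X)/2$. For $u<v$ and $a,b\in\{0,1\}$,
$$M_{2u+a,2v+b}=M_{u,v}\otimes\mathsf X^{a+b},\qquad M_{2u,2u+1}=|u\rangle\langle u|\otimes|0\rangle\langle1| .$$
So each element of $\mathcal T_{2r}$ has a unique expression
$$K_+\otimes P_++K_-\otimes P_-+\sum_u|u\rangle\langle u|\otimes i(x_u\mathsf X+y_u\mathsf Y),$$
with $K_\pm\in\mathcal T_r$ and $x_u,y_u\in\mathbb R$. Given $\kappa>0$ and a map $W$ for the size $r$ with accuracy $\epsilon'$, send this element to
$$D\big[e^{i\Theta}W(K_+)\otimes P_++e^{-i\Theta}W(K_-)\otimes P_-\big]D^*,$$
where $\Theta:=\operatorname{diag}(\kappa+x_u)$ and $D:=\sum_u|u\rangle\langle u|\otimes\operatorname{diag}(1,e^{iy_u/\kappa})$. By Lemma 3 the values lie in $\mathcal G_{2r}$.

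Fix $\kappa$ and let $\epsilon'\to0$. The value at the origin tends to $I\otimes e^{i\kappa\mathsf X}$. The derivatives at the origin in the directions $K_\pm$, $x_u$ and $y_u$ tend, respectively, to
$$e^{\pm i\kappa}K_\pm\otimes P_\pm,\qquad|u\rangle\langle u|\otimes i\mathsf Xe^{i\kappa\mathsf X},\qquad|u\rangle\langle u|\otimes i\frac{\sin\kappa}\kappa\mathsf Y .$$
It suffices to choose first $\kappa$ and then $\epsilon'$ small enough. ∎

For $|a|<1$ let $b_a(z):=(z-\bar a)/(1-az)$. Let $h\in\{20,21\}$ and $L:=129+2h$. Given $\alpha,\sigma,\tau$ in the open unit disc, define a weighted cyclic shift on $\mathbb C^{64}$ by $T(z)|u\rangle:=t_u(z)|u+1\rangle$, where
$$t_0:=z^{2h-1}b_\alpha b_\sigma b_\tau,\qquad t_1=\dots=t_{62}:=z^2,\qquad t_{63}:=z^3 .$$
A *ring* consists of such a shift and a matrix $W\in\mathcal G_{64}$. Its polynomial is
$$\chi_h(z;W,\alpha,\sigma,\tau):=(1-\alpha z)(1-\sigma z)(1-\tau z)\det\big(I-WT(z)\big)=1+c_1z+\dots+c_Lz^L .$$
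This is a polynomial of degree at most $L$ because the determinant is affine in each $t_u$. Since $T(z)=O(z^2)$ at the origin and $WT(z)$ is unitary on $\mathbb T$, we have
$$c_1=-(\alpha+\sigma+\tau),\qquad c_L=-\det W,\qquad c_{L-j}=c_L\bar c_j. \tag{4}$$
For $|z|<1$ we have $\|T(z)\|<1$, so $\chi_h$ does not vanish in the open disc. By (4), all its zeros lie on $\mathbb T$.

**Proposition 6.** *There is a finite set $B\subset(0,1)$ with the following property. For $h\in\{20,21\}$ and $\rho\in[0,1)\setminus B$ there are $\delta\in(0,1)$ and $\mu_1,\dots,\mu_L\in\mathbb T$, with $\sum\mu_l=\rho$, such that whenever $\omega,\lambda_1,\dots,\lambda_L\in\mathbb T$ and $\sigma,\tau\in\mathbb C$ satisfy*
$$|\lambda_l-\omega\mu_l|<\delta,\qquad|\sigma|,|\tau|<\delta,\qquad\sum_l\lambda_l=\omega\rho+\sigma+\tau,$$
*some $W\in\mathcal G_{64}$ gives $\chi_h(z;W,\omega\rho,\sigma,\tau)=\prod_l(1-\lambda_lz)$.*

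*Proof.* The number $L$ is odd. A polynomial with constant term $1$ and the symmetry in (4) is therefore determined by $c_1$ and
$$\Psi:=(c_2,c_4,\dots,c_{L-3},c_L)\in\mathbb C^{63+h}\times\mathbb T .$$
The polynomial $\prod(1-\lambda_lz)$ has this symmetry, and its coefficient $c_1$ is the required one by hypothesis. It remains to match $\Psi$.

Take first $\alpha=\sigma=\tau=0$. Put $p_0:=0$ and $p_u:=u+h$ for $1\le u\le63$. The derivative of $\chi_h$ with respect to the matrix $W$, at $W=I$ and in a direction $K$, is
$$-(1-z^L)\operatorname{tr}\big(KT(I-T)^{-1}\big)=-\sum_{u<v}K_{uv}z^{2(p_v-p_u)}-\sum_{u\ge v}K_{uv}z^{L-2(p_u-p_v)}. \tag{5}$$
Even powers of $z$ occur only in the first sum. For $1\le t\le63+h$ take $K=cM-\bar cM^T$, where
$$M:=M_{32,32+t}\quad\text{if }t\le h,\qquad M:=M_{0,t-h}\quad\text{if }t>h .$$
By (3), in both cases the largest value of $p_{w'}-p_w$ over the ones $(w,w')$ of $M$ is exactly $t$. Thus, for $c\ne0$, the even part of (5) has degree $2t$, with leading coefficient a fixed non-zero multiple of $c$. These directions leave $c_L$ unchanged to first order, and $K=iI$ changes $c_L$ alone. By triangularity, the derivative of $\Psi$ maps $\mathcal T_{64}\oplus i\mathbb RI$ onto the tangent space of $\mathbb C^{63+h}\times\mathbb T$.

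Now fix a map $W(\cdot)$ from Lemma 5, with $\epsilon$ so small that
$$(\phi,K)\longmapsto\Psi\big(e^{i\phi}W(K),\alpha,\sigma,\tau\big) \tag{6}$$
is a submersion at $(0,0)$ when $\alpha=\sigma=\tau=0$. For real $\alpha=\rho$ and $\sigma=\tau=0$, the maximal minors of its Jacobian at $(0,0)$ are polynomials in $\rho$. One of them is non-zero at $\rho=0$. Let $B$ consist of its zeros in $(0,1)$, for both values of $h$.

For $\rho\in[0,1)\setminus B$ define the $\mu_l$ by $\chi_h(z;W(0),\rho,0,0)=\prod(1-\mu_lz)$. They lie on $\mathbb T$ and sum to $\rho$. The implicit function theorem, applied to (6) with parameters $\sigma,\tau$, proves the assertion for $\omega=1$.

Finally, $b_a(\omega z)=\omega b_{\omega a}(z)$ for $\omega\in\mathbb T$. Hence
$$\chi_h(\omega z;W,\alpha,\sigma,\tau)=\chi_h(z;WD,\omega\alpha,\omega\sigma,\omega\tau)$$
for a diagonal unitary $D$. Since $WD\in\mathcal G_{64}$, the general case follows with the same $\delta$. ∎

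## V. Prescribing the spectrum: the trace criterion

The plan is to divide the spectrum of $U$ among rings. The eigenvalues given to a ring will not have exactly the sum that Proposition 6 demands. We therefore introduce *couplers*, which move trace from one ring to the next while keeping the polynomial of the network factorised. The total trace is supplied by *sources*, which sit on the loops of the complete graph.

**Theorem 7** (trace criterion). *There is an absolute constant $\varepsilon>0$ such that the following holds. If $2^{20}\mid d$ and $U\in\mathsf U(d)$ satisfies $\operatorname{disc}U\le\varepsilon$, then $U$ is chaotic if and only if $|\operatorname{tr}U|\le\sqrt d$.*

*Proof.* Necessity was observed in [1], and it also follows from Lemma 1. For sufficiency write
$$n:=512,\qquad d=n^2k,\qquad k=4q .$$
We index the basis of $\mathbb C^k$ by $x=(s,y)\in\mathbb Z_4\times\mathbb Z_q$, and denote by $F$ the unitary Fourier matrix of this group.

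*Step 1: wires.* Let $S$ be the cyclic shift on $\mathbb C^4$. For $\xi\in\mathbb T$ put
$$E:=\tfrac12(I+\xi S-S^2+\xi S^3)\otimes Z_q,\qquad\Pi:=\bar\xi S\otimes I .$$
On the eigenvectors of $S$ with eigenvalues $1,i,-1,-i$, the first factor of $E$ takes the values $\xi,1,-\xi,1$. So $E$ is flat, $\Pi$ is a monomial unitary, and $F$ diagonalises both. The eigenvalues of $\frac12(I+\Pi)E$ are $\beta_s\zeta_y$, where
$$(\beta_0,\beta_1,\beta_2,\beta_3)=\tfrac12\big(1+\xi,\ 1+i\bar\xi,\ 1-\xi,\ 1-i\bar\xi\big),\qquad\sum_s\beta_s=2 .$$
Fix $\xi$, independently of $d$, so that every $|\beta_s|$ lies in $(0,1)\setminus B$. This excludes only finitely many values of $\xi$.

Every permutation matrix $Q=(QF)F^*$ is a product of two flat matrices. So are $F=E(E^*F)$ and its adjoint. Consequently $I=F^*F$ is also a product of three flat matrices. It follows that a wire of any length $\ell\ge2$ may carry $I$, a wire of length $2$ may carry $F$ or a permutation, and a wire of length $17$ may carry $F^*$. Below, wires carry $I$ unless we say otherwise.

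*Step 2: sources.* Suppose that a matrix $N\in\mathsf U(2)$ has lower right entry $a$, with $|a|<1$, and that its second output is fed back to its second input with a factor $w$. Eliminating this unknown gives the pivot $1-aw$. The first output then equals the first input multiplied by
$$N_{11}+\frac{N_{12}N_{21}w}{1-aw}=-(\det N)\,b_a(w). \tag{7}$$

For $j\in\mathbb Z_n$ and $\omega_j\in\mathbb T$, *source $j$* is a node carrying $\hat\Phi(I\oplus\Pi)\hat\Phi\in\mathcal G_2(k)$. Its second output is joined to its second input by a wire of length one carrying $\omega_jE$. The wire entering its first input will carry $F$, and the wire leaving its first output will carry $F^*$.

Apply (7) in the Fourier basis. Apart from the powers of $z$ on these two wires, the source acts on the coordinate $x=(s,y)$ as a unimodular constant times $b_\alpha(z)$, with pivot $1-\alpha z$, where
$$\alpha=\omega_j\beta_s\zeta_y. \tag{8}$$
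By (2), the sum of these numbers over $x$ has modulus $2\sqrt q=\sqrt k$. Sums of $n$ unimodular numbers fill the closed disc of radius $n$, and $|\operatorname{tr}U|\le n\sqrt k$. We may therefore choose the $\omega_j$ so that the sum of (8) over all $j$ and $x$ equals $\operatorname{tr}U$.

*Step 3: couplers.* For $|\tau|<1$ define the unitaries
$$R:=\frac1{\sqrt{1+|\tau|^2}}\begin{bmatrix}1&\tau\\-\bar\tau&1\end{bmatrix},\qquad N:=\begin{bmatrix}-\bar\tau^2&\sqrt{1-|\tau|^4}\\ \sqrt{1-|\tau|^4}&\tau^2\end{bmatrix}.$$
A *coupler* has five nodes, carrying $\Phi,R,N,R^T,\Phi$ in this order. By Lemma 3, the parameter $\tau$ may be chosen separately for each coordinate $x$. The nodes are joined as follows.

- The first and second outputs of the initial $\Phi$ go to the corresponding inputs of $R$, by wires of lengths $2$ and $3$.
- The first output of $R$ goes to the first input of $N$, and the first output of $N$ goes to the first input of $R^T$. The second output of $N$ returns to its second input. These three wires have length $2$.
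- The second output of $R$ goes to the second input of $R^T$, by a wire of length $4$.
- The first and second outputs of $R^T$ go to the corresponding inputs of the final $\Phi$, by wires of lengths $2$ and $3$.

The total length is $20$, and exactly two of the wires have odd length. By (7), eliminating these wires gives the factor $1-\tau^2z^2$ and the transfer matrix
$$z^4\,\Phi\operatorname{diag}(z^2,z^3)\,G\,\operatorname{diag}(z^2,z^3)\,\Phi,\qquad G:=R^T\operatorname{diag}\big(b_{\tau^2}(z^2),1\big)R .$$
Direct multiplication shows that
$$G=\frac1{1-\tau^2z^2}\begin{bmatrix}(1-|\tau|^2)z^2&\tau z^2-\bar\tau\\ \tau z^2-\bar\tau&1-|\tau|^2\end{bmatrix}=\operatorname{diag}(z,1)\,\Phi\operatorname{diag}(b_\tau,b_{-\tau})\,\Phi\operatorname{diag}(1,z^{-1}).$$
The transfer matrix of the coupler is thus
$$z^9\operatorname{diag}\big(b_\tau(z),b_{-\tau}(z)\big). \tag{9}$$
In particular, its two channels do not mix.

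*Step 4: the network.* For each $g\in\mathbb Z_{3n}$ take a coupler, with parameters $\tau_{g,x}$, and a *hub*. The hub is a node carrying $\sum_xW_{g,x}\otimes|x\rangle\langle x|$, with $W_{g,x}\in\mathcal G_{64}$. Put $h_g:=21$, except that $h_{3j+2}:=20$ for $256\le j<512$, and let $L_g:=129+2h_g$.

In hub $g$, join output $u$ to input $u+1$ by a wire of length $2$, for $1\le u\le62$. Join output $63$ to input $0$ by a wire of length $3$. From output $0$ to input $1$ lead a *line*, passing successively through

1. the second channel of coupler $g-1$;
2. the first channel of coupler $g$;
3. source $j$, if $g=3j$.

The connecting wires of the line have length $2$, except for the last one. Its length is $17$ if the line has a source, and $2h_g-22$ otherwise.

Let $x_1,\dots,x_k$ be an ordering of the coordinates, to be chosen in Step 6. On the line of hub $0$, let the first wire carry the cyclic permutation $x_t\mapsto x_{t-1}$, and the second wire its inverse. Number the pairs $\nu=(g,x)$ cyclically in the order
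$$(0,x_1),\dots,(3n-1,x_1),\ (0,x_2),\dots,(3n-1,x_k).$$
Let $\alpha_\nu$ be given by (8) if $g=3j$, and put $\alpha_\nu:=0$ otherwise.

Eliminate first the internal wires of the couplers and sources. By (9), the lines are then decoupled from one another, so the wires of each line after the first can be eliminated with pivots of determinant one. Recall that $b_0(z)=z$. On the coordinate $x$, line $g$ acts as a unimodular constant times
$$z^{2h_g-1}\,b_{\alpha_\nu}\,b_{-\tau_{\nu-1}}\,b_{\tau_\nu}.$$
The constant can be absorbed into $W_\nu$, since $\mathcal G_{64}$ is invariant under diagonal unitaries. Split each factor $1-\tau_\nu^2z^2$ between the pairs $\nu$ and $\nu+1$. This yields
$$P(z)=\prod_\nu\chi_{h_g}\big(z;W_\nu,\alpha_\nu,-\tau_{\nu-1},\tau_\nu\big), \tag{10}$$
where the matrices $W_\nu\in\mathcal G_{64}$ and the numbers $\tau_\nu$ in the open unit disc are at our disposal.

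*Step 5: the drawing.* At vertex $j$ place source $j$, together with the hubs and couplers numbered $3j$, $3j+1$ and $3j+2$. The wires of hub $g$, of its line and of coupler $g$, including the loop of a source if there is one, have total length $L_g$. The wires belonging to $j$ in this sense thus have total length $513$ for $0\le j<256$, and $511$ for $256\le j<512$.

One of these wires is the loop of the source, which we draw on the loop at $j$. Two others, the first two on line $3j$, run from $j$ to $j-1$ and back. We draw them with the steps $(-2,1)$ and $(2,-1)$.

All the remaining wires begin and end at $j$, and have length at least two. Exactly ten have odd length: three at the hubs, six in the couplers, and the wire of length $17$. To draw them we use the following closed walks starting at $j$:

- ten triangles, with steps $\pm(10+a,\ 20+a,\ -30-2a)$ for $a=1,\dots,5$;
- the walks with steps $(a,-a)$, for the $238$ values $a\in\{3,\dots,255\}$ not used in the triangles;
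- the walk with steps $(256,256)$, if $0\le j<256$.

Give one triangle to each odd wire, and complete all the wires by concatenating walks of length two. The supply is exactly right, because $1+4+30+2\cdot238=511$. As $j$ runs over $\mathbb Z_{512}$, each step is taken exactly once from each vertex, so we have a drawing. By Proposition 4, the polynomial (10) equals $\det(I-zV)$ for a flat $V\in\mathsf U(d)$.

*Step 6: choice of parameters.* Apply Proposition 6 to $h\in\{20,21\}$ and $\rho\in\{0,|\beta_0|,\dots,|\beta_3|\}$. Let $\delta$ be the least of the resulting constants. It does not depend on $d$.

For $\nu=(g,(s,y))$ write $\alpha_\nu=\omega_\nu\rho_\nu$, with $\rho_\nu=|\alpha_\nu|$ and $\omega_\nu\in\mathbb T$, taking $\omega_\nu:=\zeta_y$ when $\alpha_\nu=0$. Let $\mu_{\nu,l}$ be the points given by Proposition 6 for $(h_g,\rho_\nu)$. Neither $\mu_{\nu,l}$ nor $\omega_\nu/\zeta_y$ depends on $y$. The $d$ points $\omega_\nu\mu_{\nu,l}$ therefore form a union of rotated copies of $(\zeta_y)$, and their discrepancy is at most $\varepsilon_q$.

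If $d$ points have discrepancy $D$, their ordered arguments in $[0,2\pi)$ satisfy $|\theta_l-2\pi l/d|\le2\pi D$. Hence the eigenvalues of $U$ can be labelled $\lambda_{\nu,l}$ so that
$$|\lambda_{\nu,l}-\omega_\nu\mu_{\nu,l}|\le\kappa:=2\pi(\varepsilon+\varepsilon_q).$$
The hypothesis implies $d\ge1/\varepsilon$, and $\varepsilon_q\to0$. Fixing $\varepsilon$ small enough thus ensures that $3n^2\kappa<\delta$.

Put $r_\nu:=\sum_l\lambda_{\nu,l}-\alpha_\nu$. Then $|r_\nu|\le L_g\kappa$, and so $\sum_g|r_{g,x}|\le n^2\kappa$ for each $x$. By Step 2, $\sum_\nu r_\nu=0$.

The Steinitz lemma [12] states that finitely many plane vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $2$. Apply it, after scaling, to the $k$ numbers $\sum_gr_{g,x}$, and let $x_1,\dots,x_k$ be the resulting order. Define
$$\tau_\nu:=\sum_{\nu'\le\nu}r_{\nu'} .$$
Then $|\tau_\nu|\le3n^2\kappa<\delta$, and the last $\tau_\nu$ is zero. For every $\nu$, read cyclically,
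$$\sum_l\lambda_{\nu,l}=\alpha_\nu-\tau_{\nu-1}+\tau_\nu .$$
By Proposition 6 we can choose $W_\nu$ so that the factor $\nu$ of (10) equals $\prod_l(1-\lambda_{\nu,l}z)$. Then $\det(I-zV)=\det(I-zU)$, and $U$ is chaotic. ∎

## VI. Volume of the chaotic set and mean entropy

We use two results on Haar unitaries. The first is [10, Theorem 1.1]: for $d\ge66$, the density $p_d$ of $\operatorname{tr}U$ satisfies
$$\int_{\mathbb C}\big|p_d(z)-\pi^{-1}e^{-|z|^2}\big|\,d^2z\le\frac{19\,d^{1/4}\sqrt{\ln d}}{(d+1)!}. \tag{11}$$
For the second, let $\mathcal W(U)$ be the $L^1$-Wasserstein distance between the empirical spectral measure of $U$ and the uniform measure on $\mathbb T$. By [9, Theorem 13], there is an absolute constant $A_1$ such that, for $t>0$,
$$m\Big(\mathcal W(U)\ge A_1\frac{\sqrt{1+\ln d}}d+t\Big)\le e^{-d^2t^2/24}. \tag{12}$$

Let $\mathcal E_d:=\{U:\mathcal W(U)\le2d^{-1/4}\}$. By (12), its complement has measure $o(1/d!)$. Testing the spectral measure against $z^2$, and against Lipschitz approximations of the indicators of arcs, we obtain, uniformly on $\mathcal E_d$,
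$$|\operatorname{tr}U^2|\le4d^{3/4},\qquad\operatorname{disc}U=O(d^{-1/8}). \tag{13}$$

**Theorem 8** (volume). *As $d\to\infty$ through multiples of $2^{20}$,*
$$m(C_d)=1-e^{-d}+o(1/d!).$$

*Proof.* For large $d$, Theorem 7 and (13) show that $C_d$ and $\{|\operatorname{tr}U|\le\sqrt d\}$ have the same intersection with $\mathcal E_d$. The Gaussian measure of the disc of radius $\sqrt d$ is $1-e^{-d}$, and the error in (11) is $o(1/d!)$. ∎

**Theorem 9** (mean entropy). *As $d\to\infty$ through multiples of $2^{20}$,*
$$(1-o(1))\frac{e^{-d}}{d^3}\le\ln d-\langle H^{\rm dyn}\rangle\le(2+o(1))\frac{e^{-d}}{d^3}.$$
*The first inequality holds without the divisibility assumption.*

*Proof.* Put $a=a(U):=(|\operatorname{tr}U|-\sqrt d)_+$. Since $a\le d$, it follows from (11) that
$$\langle a^2\rangle=\int_0^d2t\,e^{-(\sqrt d+t)^2}dt+O(d^2/d!)=(1+o(1))\frac{e^{-d}}{2d}. \tag{14}$$
Together with Lemma 1, this proves the first inequality.

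For the second, note that the set where $a>1$ or $U\notin\mathcal E_d$ has measure at most $e^{-d-2\sqrt d}+o(1/d!)$. As $\Delta\le\ln d$, its contribution to $\langle\Delta\rangle$ is $o(d^{-3}e^{-d})$. For large $d$, the set where $U\in\mathcal E_d$ and $a=0$ contributes nothing, by Theorem 7.

Let now $U\in\mathcal E_d$ and $0<a\le1$. After multiplying by a phase, we may assume that $\operatorname{tr}U=\sqrt d+a$. Let $e^{i\theta_j}$ be the eigenvalues of $U$. Fix $\kappa\in(0,1)$, and put
$$s:=2(1+\kappa)a/d,\qquad\mu_j:=e^{i(\theta_j+s\sin\theta_j)} .$$
By (13),
$$\sum_j\mu_j=\operatorname{tr}U+\frac s2(\operatorname{tr}U^2-d)+O(ds^2)=\sqrt d-\kappa a+O(a\,d^{-1/4}).$$
For large $d$, uniformly in $U$, this sum has modulus at most $\sqrt d$, and the $\mu_j$ have discrepancy at most $\varepsilon$. By Theorem 7 they form the spectrum of a chaotic unitary. Since $\sum_j\sin^2\theta_j=(1+o(1))d/2$ by (13), Lemma 1 gives
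$$\Delta(U)\le(1+o(1))s^2+\sqrt d\,s^3=(1+o(1))\frac{4(1+\kappa)^2a^2}{d^2}.$$
Average using (14), and let $\kappa\to0$. ∎

## VII. Conclusions

When $2^{20}\mid d$, the trace test that characterises chaotic qubit unitaries also characterises the chaotic unitaries among those with well equidistributed spectrum (Theorem 7). Hence $\limsup_{d\to\infty}m(C_d)=1$ (Theorem 8), so the volumes neither decrease with the dimension nor tend to zero, contrary to the conjecture in [1]. The constant gap in (1) is replaced by $O(d^{-2}\ln d)$ in all dimensions (Theorem 2). Along multiples of $2^{20}$ the gap is determined asymptotically to within a factor of two (Theorem 9). The POVM-dynamical entropy of [1] lies between $H^{\rm dyn}$ and $\ln d$, so both upper bounds on the gap apply to it as well.

The modulus $2^{20}$ comes from the sizes of the network components and has not been optimised, and we have not computed $\varepsilon$. The construction needs a large square factor of $d$. Whether $m(C_d)\to1$ along all dimensions, and in particular along the primes, remains open.
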